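# Peaks or volumes? Causal discovery via scalings from declustered extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery methods for extremes are often applied to time series that have been declustered by keeping the peak of each variable in each time window. We ask whether this step preserves the causal order in a heavy-tailed linear network whose shocks have a duration and travel with delays. If each window is summarised by its volume, the scaling algorithm of Krali (2025) is consistent for every such network. Up to a constant, no other monotone, sublinear and shift-invariant summary has this property. For peaks, the answer depends on the time profile $h$ of a shock. If $h$ has a single smooth, non-degenerate peak $h(0)=1$, the algorithm is consistent on every network with this profile if and only if
$$h(x+y)\ \ge\ h(x)h(y)+h'(x)h'(y)/h''(0).$$
The same inequality decides whether the peaks always have the extremal dependence of a recursive max-linear model. It holds for Pólya frequency functions of order three. When it is violated, the algorithm converges to a wrong order on some chain of three nodes. If the profiles vary freely between nodes, no method based on scalings with bounded rescaling factors can identify the order from peaks.

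*AMS 2020 Subject Classifications:* 60G70; 62D20; 62G32; 62H22.

**Keywords:** causal discovery; declustering; max-linear model; regular variation; shot noise; total positivity

## 1 Introduction and motivation

A flood builds up, recedes over several days, and reaches the gauges of a river network at different times and in different shapes. Most causal models for extremes describe a single random vector. To use them, one must reduce each episode to one number per variable. This paper studies what that reduction does to the causal information.

Our starting point is the linear structural equation model with positive weights (LSEM+) on a directed acyclic graph (DAG),
$$X_i=\sum_{j\in \mathrm{pa}(i)}c_{ij}X_j+s_iZ_i,\qquad i\in V,\tag{1.1}$$
with independent regularly varying innovations $Z_i$. Replacing sums by maxima gives the recursive max-linear model (RMLM) of Gissibl and Klüppelberg (2018). In both models a causal order can be estimated from extremes. One approach uses the causal tail coefficient (Gnecco et al., 2021; Bücher and Krali, 2026). Another uses scalings, which are the tail constants of weighted maxima (Klüppelberg and Krali, 2021; Krali, 2025).

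These methods assume independent observations, so river data are commonly declustered by keeping each station's maximum over a window of several days (Asadi et al., 2015). Krali (2025) runs his algorithm on both raw and declustered discharges, and Tran et al. (2024) learn a noisy max-linear tree from declustered data. Declustering is meant to remove serial dependence, but it also changes the dependence between stations. For instance, a stretch of river flattens a sharp wave more than a broad one. It is therefore unclear whether peaks obey a recursive model at all.

We study this question in a version of (1.1) in which each shock has a time profile, called its *hydrograph*, and each edge delays and disperses its input. Our findings are as follows.

1. Window volumes always lead to a correct order. Every other summary in a broad class leads to a wrong order on some network (Theorem 1).
2. For a hydrograph shared by all nodes, we give a necessary and sufficient condition for peaks to behave like an RMLM, and for the algorithm to be consistent, on every network (Theorems 2 and 3). The condition is the addition formula of the cosine, read as an inequality. Every cascade of linear reservoirs qualifies. A gamma hydrograph qualifies exactly when its shape parameter is $1$ or at least $2$.
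3. With unrestricted hydrographs, the coefficient matrix of the peaks is constrained only by its pattern of zeros (Theorem 4). Scalings with bounded rescaling factors then cannot determine the order (Corollary 3).

The closest earlier work concerns temporal aggregation. Fisher (1970) and Gong et al. (2017) showed that long sums of a lagged linear system approach an instantaneous linear model, and Fan et al. (2024) studied sums of nonlinear systems. The positive half of Theorem 1 is a heavy-tailed instance of the former principle. It is also classical that the maxima of a heavy-tailed moving average are governed by its largest coefficients (Davis and Resnick, 1985; see Smith and Weissman, 1996, for multivariate moving maxima). Bodik et al. (2024), Bodik and Pasche (2024) and Jiang et al. (2025) treat lagged causality in extremes by modelling the time series itself. To our knowledge, the uniqueness of the volume and the results on the causal structure of peaks are new.

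Section 2 defines the model and the summaries, and Section 3 gives the limits of the estimated scalings. The main results are in Section 4. Appendix A contains the asymptotic theory and Appendix B the remaining proofs.

## 2 Graphs and dynamic linear structural equation models

### 2.1 Vocabulary and notation

Let $\mathcal D=(V,E)$ be a DAG on $V=\{1,\dots,d\}$. We write $\mathrm{pa}(i)$ and $\mathrm{an}(i)$ for the parents and ancestors of $i$, and put $\mathrm{An}(i)=\mathrm{an}(i)\cup\{i\}$. A set of nodes is *ancestral* if it contains the ancestors of its members. A *causal order* lists every node after its ancestors. The indicator vector of $I\subseteq V$ is $\mathbf 1_I$, and $e_i=\mathbf 1_{\{i\}}$.

Let $\mathcal U$ be the set of right-continuous functions $u:\mathbb R\to[0,\infty)$ for which $(1+|t|)^pu(t)$ is bounded for every $p$. We write $\|u\|=\sup_t u(t)$. All measures are non-negative, and $(f*u)(t)=\int u(t-s)f(ds)$. A *kernel* is a non-zero finite measure on $[0,\infty)$ with finite moments of all orders. Convolution with a kernel maps $\mathcal U$ into itself. A tail index $\alpha>0$ is fixed throughout and need not be known.

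### 2.2 The model and its solution

**Definition 1.** A *dynamic LSEM+* on $\mathcal D$ is given by
$$X_i(t)=\sum_{j\in\mathrm{pa}(i)}\int X_j(t-s)\,c_{ij}(ds)+\sum_{(T,Z)\in N_i}Z\,h_i(t-T),\qquad i\in V,\ t\in\mathbb R.\tag{2.1}$$
The $c_{ij}$ are kernels and the hydrographs $h_i$ lie in $\mathcal U\setminus\{0\}$. The $N_i$ are independent Poisson processes on $\mathbb R\times(0,\infty)$ with intensities $dt\,Q_i(dz)$, where $Q_i$ is finite and $z^\alpha Q_i((z,\infty))\to1$ as $z\to\infty$.

Thus a shock of size $Z$ hits node $i$ at time $T$. For a single node, this is the shot noise model of streamflow (Weiss, 1977).

Put $g_{kk}=\delta_0$. For $i\ne k$, let $g_{ik}$ be the sum, over directed paths from $k$ to $i$, of the convolution of the kernels along the path. Substitution in (2.1) gives
$$X_i(t)=\sum_{k\in V}\ \sum_{(T,Z)\in N_k}Z\,u_{ik}(t-T),\qquad u_{ik}=g_{ik}*h_k.\tag{2.2}$$
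For $0<\beta<\min(1,\alpha)$ and a bounded interval $J$, the sum of $\{Z\sup_{t\in J}u_{ik}(t-T)\}^\beta$ over all shocks has finite mean. Hence (2.2) converges locally uniformly almost surely. Keeping only the paths through $j$ shows that
$$g_{ik}\ge g_{ij}*g_{jk},\qquad k\in\mathrm{an}(j),\ j\in\mathrm{an}(i).\tag{2.3}$$

### 2.3 Window summaries and their coefficient matrices

**Definition 2.** A *summary* is a measurable map $\Phi:\mathcal U\to[0,\infty)$ that is monotone, positively homogeneous, subadditive, invariant under time shifts, and positive on non-zero functions.

Examples are the *peak* $\|u\|$, the *volume* $\int u$, all $L^p$ norms, and the largest total over a period of given length. By monotonicity and homogeneity, if $u,u_1\in\mathcal U$, $u_1\le u$ and $u_1$ vanishes on $(-R,R)$, then
$$\Phi(u_1)\le(1+R)^{-p}\,\Phi\big((1+|\cdot|)^pu\big),\qquad p>0.\tag{2.4}$$

We decluster over consecutive windows of width $l$ and observe
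$$Y_{ri}=\Phi\big(X_i\,1_{[rl,(r+1)l)}\big),\qquad r=1,\dots,n,\ i\in V.\tag{2.5}$$
The *coefficient matrix* $A$ of the summary and its standardised version $B$ have entries
$$a_{ik}=\Phi(u_{ik}),\qquad b_{ik}=a_{ik}^\alpha\Big/\sum_{j}a_{ij}^\alpha .$$
Note that $a_{ik}>0$ if and only if $k\in\mathrm{An}(i)$.

In an RMLM, the coefficient of $Z_k$ in $X_i$ is $s_k$ times the largest product of edge weights along a path from $k$ to $i$. As in Gissibl and Klüppelberg (2018), $A$ is the coefficient matrix of some RMLM if and only if
$$a_{ik}\,a_{jj}\ \ge\ a_{ij}\,a_{jk},\qquad k\in\mathrm{an}(j),\ j\in\mathrm{an}(i).\tag{2.6}$$
Necessity follows by concatenating paths. For sufficiency, take $s_i=a_{ii}$ and draw an edge $j\to i$ of weight $a_{ij}/a_{jj}$ for each $j\in\mathrm{an}(i)$.

Krali (2025, Corollary 1 and Lemma 1) shows that the static model (1.1) also satisfies (2.6), and deduces the following property, on which the scaling method rests.

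**Lemma 1.** *If (2.6) holds, then $b_{jj}>b_{ij}$ for all $i\neq j$.*

## 3 Scalings of declustered observations

Let $\boldsymbol X^*$ be regularly varying with standard Fréchet(2) margins, and let $w\in[0,\infty)^d\setminus\{0\}$. The *squared scaling* of $\max_iw_iX_i^*$ is $\lim_{x\to\infty}x^2\,\mathbb P(\max_iw_iX^*_i>x)$. For a static LSEM+ or RMLM with coefficient matrix $A$, transformed to these margins, it equals
$$\sigma^2(w)=\sum_k\max_i\,w_i^2\,b_{ik}.\tag{3.1}$$
For a dynamic LSEM+ and a summary $\Phi$, we take (3.1) as the definition of $\sigma^2(w)$.

We use the estimators of Krali (2025, Appendix C). The data are first rank transformed to
$$\hat X_{ri}=\Big\{-\log\frac{\#\{s:Y_{si}\le Y_{ri}\}}{n+1}\Big\}^{-1/2}.$$
Choose a weight vector $\tilde w$ whose support contains that of $w$. Let $R_r^2=\sum_i\tilde w_i^2\hat X_{ri}^2$, let $R^{(m)}$ be the $m$-th largest of the $R_r$, and put
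$$\hat\sigma^2(w)=\frac{\|\tilde w\|_2^2}{m}\sum_{r=1}^n\frac{\max_i w_i^2\hat X_{ri}^2}{R_r^2}\,1\{R_r\ge R^{(m)}\}.\tag{3.2}$$
We always assume that $m\to\infty$ and $m/n\to0$ as $n\to\infty$.

**Proposition 1.** *For every dynamic LSEM+, summary $\Phi$ and width $l$, the estimator $\hat\sigma^2(w)$ converges in probability to a constant $\sigma_l^2(w)$. Moreover, $\sigma^2_l(w)\to\sigma^2(w)$ as $l\to\infty$.*

The proposition accounts for the rank transform and for the dependence between windows. It needs no second-order condition.

## 4 Structure learning

### 4.1 The scaling algorithm

Fix $a>1$ and $\varepsilon\ge0$. For $I\subset V$ and distinct $i,j\notin I$, put $S=I\cup\{j\}$ and
$$\Delta_I(i,j)=\sigma^2(e_i+a\mathbf 1_S)-\sigma^2(e_i+\mathbf 1_S)-(a^2-1)\,\sigma^2(\mathbf 1_S).$$
Let $\hat\Delta_I(i,j)$ be its estimate from (3.2).

**Algorithm 1** (Krali, 2025). Start with the empty list $I$. While at least two nodes lie outside $I$:

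1. compute $\hat\delta_j=\min_{i\notin I\cup\{j\}}\hat\Delta_I(i,j)$ for $j\notin I$, and $\hat\delta_*=\max_j\hat\delta_j$;
2. append to $I$ all $j$ with $\hat\delta_*-\hat\delta_j\le\varepsilon|\hat\delta_*|$, in decreasing order of $\hat\delta_j$.

Append the remaining node, if there is one, and return $I$.

Given a model and a summary, we call the algorithm *consistent* if, for all $a>1$ and $\varepsilon\ge0$ and every sufficiently large fixed $l$, the probability that it returns a causal order tends to one as $n\to\infty$. We say that it *fails* if, with the same quantifiers, this probability tends to zero.

Write $\mu_k=\max_{r\in S}b_{rk}$. Treating each column in (3.1) separately gives
$$\Delta_I(i,j)=-\sum_k\min\big\{(a^2-1)\mu_k,\ (b_{ik}-\mu_k)_+\big\}.\tag{4.1}$$
So $\Delta_I(i,j)\le0$, with strict inequality exactly when $0<\mu_k<b_{ik}$ for some $k$.

**Proposition 2.** *(i) If (2.6) holds, Algorithm 1 is consistent.*

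*(ii) Let $\mathcal D$ be the chain $1\to2\to3$. If $b_{32}>b_{22}$, Algorithm 1 fails, and its output converges to $(1,3,2)$. If (2.6) is violated, then $b_{32}>b_{22}$ once $h_3$ is multiplied by a sufficiently small constant.*

Before comparing summaries, we note that omitting the declustering step can already reverse the order of two nodes.

**Example 1.** Let $1\to2$, $h_1(t)=h_2(t)=e^{-t}1\{t\ge0\}$ and $c_{21}=\delta_s$. Apply the algorithm to the raw data $Y_{ri}=X_i(r)$. By Proposition 4 in Appendix A, the estimated squared scalings converge to
$$(1-\rho)w_1^2+\max(\rho w_1^2,\tfrac12w_2^2)+\tfrac12w_2^2,\qquad \rho=e^{-\alpha s}.$$
This has the form (3.1) with three columns, so (4.1) applies. If the delay $s$ exceeds $(\log2)/\alpha$, then $\Delta_\emptyset(1,2)=0>\Delta_\emptyset(2,1)$. With probability tending to one, the effect is selected as the source.

### 4.2 Declustering by volumes

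**Theorem 1.** *(i) For volumes, $A$ is the coefficient matrix of the static LSEM+ on $\mathcal D$ with edge weights $c_{ij}(\mathbb R)$ and $s_i=\int h_i$. Algorithm 1 is consistent for every dynamic LSEM+.*

*(ii) If a summary $\Phi$ is not a constant multiple of the volume, then Algorithm 1 fails for some dynamic LSEM+ on a chain of three nodes.*

For peaks, the failure can occur in a very simple network.

**Example 2.** Let $\alpha=2$ and $1\to2\to3$. Take $h_1(t)=4^{-t}$, $h_2(t)=2^{-t}$ and $h_3(t)=2^{-t}/4$ for $t\ge0$, all vanishing for $t<0$. Let $c_{21}=\delta_1$ and $c_{32}=(\delta_1+\delta_2)/2$, so that no water is lost. The peak matrix is
$$A=\begin{pmatrix}1&0&0\\1&1&0\\5/8&3/4&1/4\end{pmatrix}.$$
The edge $2\to3$ keeps $5/8$ of the sharp peak from node 1, but $3/4$ of the broader peak from node 2. Since $b_{32}=36/65>1/2=b_{22}$, the algorithm places node 3 before node 2.

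### 4.3 Declustering by peaks: a common hydrograph

Example 2 uses hydrographs of different shapes. We say that a model has *shape* $h$ if every $h_i$ is a positive multiple of $h$. The DAG and the kernels remain arbitrary.

**Theorem 2.** *Let $\Phi$ be the peak and $h\in\mathcal U\setminus\{0\}$. The following are equivalent.*

*(a) For every model with shape $h$, the matrix $A$ is the coefficient matrix of an RMLM.*

*(b) For every model with shape $h$, Algorithm 1 is consistent.*

*(c) For all finite measures $f$ and $g$ on $\mathbb R$,*
$$\|f*g*h\|\,\|h\|\ \ge\ \|f*h\|\,\|g*h\|.\tag{4.2}$$

*If these statements do not hold, Algorithm 1 fails for some model with shape $h$ on a chain of three nodes.*

We call $h$ *admissible* if it satisfies (c). For probability distributions, (4.2) is the min-entropy version of the inequality $H(U+U'+W)+H(W)\le H(U+W)+H(U'+W)$ for independent variables, where $W$ has density $h$. For Shannon entropy that inequality always holds (Kaimanovich and Vershik, 1983; Madiman, 2008). For min-entropy it depends on $h$, and the next theorem reduces it to a pointwise test.

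**Theorem 3.** *Let $h\in\mathcal U$ be locally absolutely continuous, with $h(0)=1>h(t)$ for $t\ne0$. Suppose that*
$$\kappa=\lim_{t\to0}2\{1-h(t)\}/t^2$$
*exists in $[0,\infty]$. Then $h$ is admissible if and only if $\kappa>0$ and*
$$h(x+y)\ \ge\ h(x)h(y)-\kappa^{-1}h'(x)h'(y)\qquad\text{for almost all }(x,y)\in\mathbb R^2,\tag{4.3}$$
*where $\infty^{-1}=0$.*

The proof explains what (4.3) means. It forces every superposition of shifted copies of $h$, once centred at its peak and scaled to height one, to lie above $h$. A wave arriving from upstream is then at least as broad as a local one, so it keeps at least as large a fraction of its peak further downstream.

An integrable function $h\ge0$ is a *Pólya frequency function of order three* (PF$_3$) if $\det[h(s_p-t_q)]_{p,q\le r}\ge0$ for $r\le3$ and all increasing sequences $(s_p)$ and $(t_q)$. This class contains the Gaussian and exponential densities and is closed under convolution (Karlin, 1968).

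**Corollary 1.**

*(i) Every continuous PF$_3$ function in $\mathcal U\setminus\{0\}$ is admissible.*

*(ii) Every finite convolution and every finite mixture of exponential densities is admissible.*

*(iii) The gamma hydrograph $t^{\theta-1}e^{-t}1\{t\ge0\}$, $\theta\ge1$, is admissible if and only if $\theta=1$ or $\theta\ge2$.*

*(iv) The function $\exp(-|t|^p)$, $p>0$, is admissible if and only if $p\le1$ or $p=2$.*

*(v) No continuous triangular hydrograph is admissible.*

Part (ii) covers linear reservoirs with arbitrary rates, in series or in parallel. Part (iii) concerns the hydrograph of Nash (1957). For admissible shapes, we thus obtain a derivation of the RMLM for flood peaks from linear dynamics. The graph of that RMLM need not be the river network, however.

**Corollary 2.** *Let the shape be Gaussian, or gamma with $\theta>2$, and let the kernels have no atoms. Then every RMLM whose coefficient matrix is the peak matrix has an edge $k\to i$ for each $k\in\mathrm{an}(i)$.*

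In this setting, the peaks at $d$ successive stations on one river require all $d(d-1)/2$ edges. By Theorem 1, the volumes are described by an LSEM+ with only the $d-1$ physical edges.

### 4.4 Declustering by peaks: node-specific hydrographs

If the shapes differ but are all admissible, what matters is that they do not broaden downstream.

**Proposition 3.** *Fix $\mathcal D$. Let $h_1,\dots,h_d$ be continuous and admissible, with $h_i(0)=1>h_i(t)$ for $t\neq0$, and let the hydrographs be positive multiples of these functions. The peak matrix satisfies (2.6) for all kernels if and only if $h_j\le h_k$ whenever $k\in\mathrm{an}(j)$ and $j$ has a child.*

Without restrictions on the hydrographs, nothing remains of (2.6).

**Theorem 4.** *Let $\mathcal D$ be a DAG and let $A$ be any non-negative matrix such that $a_{ik}>0$ exactly when $k\in\mathrm{An}(i)$. Then $A$ is the peak matrix of a dynamic LSEM+ on $\mathcal D$ with continuous, compactly supported hydrographs and finitely supported kernels.*

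It follows that Algorithm 1 cannot be repaired by combining its scalings in some other way.

**Corollary 3.** *For every $K>1$ there are dynamic LSEM+ on the chains $1\to2\to3\to4$ and $1\to2\to4\to3$ whose peaks have the same scalings $\sigma^2(w)$ for all $w$ with entries in $\{0\}\cup[1,K]$.*

The bound $K$ is needed. As $a\to\infty$, the difference $\sigma^2(e_i+ae_j)-a^2$ tends to $\sum_{k\notin\mathrm{An}(j)}b_{ik}$, which vanishes exactly when $i\in\mathrm{An}(j)$. This criterion uses only the zeros of $A$, as does the one based on the causal tail coefficient. Our negative results on peaks do not apply to such criteria.

## 5 Conclusion

The summary used for declustering helps to determine the extremal dependence of the resulting data. For the scaling algorithm, the volume is the only summary that is valid without assumptions on the dynamics. Peaks are valid for a common admissible hydrograph, and Theorem 3 gives a test for admissibility. When the full series is available, these results support replacing window maxima by window totals.

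Our analysis is asymptotic, assumes independent shocks at different nodes, and places the windows on a fixed grid. We have not treated the variant of Asadi et al. (2015), used by Krali (2025), which centres the windows on large observations. We make no claim that the failures described here occur in any particular dataset.

# Appendix

## A Regular variation of window summaries

We prove a slightly more general result, which also covers Example 1. The argument uses the tail empirical measure, as in Resnick (2007, Chapter 9).

**Proposition 4.** *Let $\Psi$ be a measurable, monotone, positively homogeneous and subadditive map from the bounded, non-negative, right-continuous functions on $[0,l)$ to $[0,\infty)$. Let $Y_{ri}=\Psi(X_i(rl+\cdot))$ and put*
$$v_{ik}(t)=\Psi(u_{ik}(\cdot-t)),\qquad \tau_i=\sum_k\int v_{ik}(t)^\alpha\,dt.$$
*If all $\tau_i$ are positive, then in probability*
$$\hat\sigma^2(w)\to\sum_k\int\max_i\big\{w_i^2\,v_{ik}(t)^\alpha/\tau_i\big\}\,dt.\tag{A.1}$$

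*Proof.* Write $v_k=(v_{ik})_{i\in V}$, let $|\cdot|$ be the maximum norm, and let $C$ denote constants. Since $\Psi(u)\le\Psi(1)\sup u$, the function $|v_k(t)|$ is bounded and decays faster than any power of $|t|$. Also $Q_k((z,\infty))\le Cz^{-\alpha}$ for all $z>0$.

Put $z_n=(n/m)^{1/\alpha}$ and
$$\nu_n=\frac1m\sum_{r=1}^n\delta_{Y_r/z_n},\qquad \nu=\sum_k\iint\delta_{zv_k(t)}\,\alpha z^{-\alpha-1}\,dz\,dt.$$
Let $\psi:[0,\infty)^d\to[0,1]$ be Lipschitz and vanish on $\{|y|\le2\delta\}$ for some $\delta>0$. Steps 1 and 2 show that $\int\psi\,d\nu_n\to\int\psi\,d\nu$ in probability.

*Step 1: one shock dominates a window.* To a shock $(T,Z)\in N_k$ attach the vector $\xi=Zv_k(T)$. The non-zero values $|\xi|$ form a Poisson process with at most $Cx^{-\alpha}$ points above $x$ on average. List them as $W_1\ge W_2\ge\cdots$, padded with zeros if necessary. Put $W=\sum_{q\ge1}W_q$ and $W'=W-W_1$.

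For $0<\beta<\alpha$ we have $\mathbb E\sum_qW_q^\beta<\infty$, so $W$ is finite and infinitely divisible. An infinitely divisible law has a finite moment of order $\beta$ if its Lévy measure has one outside the unit ball (Sato, 1999, Theorem 25.3). Hence $\mathbb P(W>x)=O(x^{-\beta})$.

Colour the points red or blue by independent fair coins. The sums of the $W_q$ over odd $q$ and over even $q$ are both at least $W'/2$. With conditional probability at least $1/4$, the red points carry at least half of the odd sum and the blue points at least half of the even sum. The red and blue processes are independent. Taking $\beta>\alpha/2$, we obtain
$$\mathbb P(W'>x)\le4\,\mathbb P(W>x/4)^2=o(x^{-\alpha}).\tag{A.2}$$

Let $\xi_1$ be a vector of norm $W_1$ among the $\xi$, or zero if $W_1=0$. Monotonicity, subadditivity and the uniform convergence of (2.2) on $[0,l)$ give $\xi_1\le Y_0\le\sum\xi$ coordinatewise. Therefore $|Y_0-\xi_1|\le W'$. Put
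$$D_n=\psi(Y_0/z_n)-\sum\psi(\xi/z_n),$$
where the sum is over all shocks, and fix $0<\eta<\delta$.

On $\{W'\le\eta z_n\}$ we have $|D_n|\le C\eta\,1\{W_1>\delta z_n\}$. In all cases $|D_n|\le1+M\le2+M(M-1)$, where $M=\#\{q:W_q>\delta z_n\}$ is Poisson with mean $O(z_n^{-\alpha})$. By (A.2), $\limsup z_n^\alpha\,\mathbb E|D_n|\le C\eta$. Since $\eta$ is arbitrary, $z_n^\alpha\,\mathbb E|D_n|\to0$.

*Step 2: a law of large numbers.* By stationarity and Step 1, $\mathbb E|\int\psi\,d\nu_n-S_n|\to0$, where
$$S_n=\frac1m\sum_k\sum_{(T,Z)\in N_k}\sum_{r=1}^n\psi\big(Zv_k(T-rl)/z_n\big).$$
Campbell's formula gives
$$\mathbb ES_n=\sum_k\int\Big\{z_n^\alpha\int\psi(zv_k(t)/z_n)\,Q_k(dz)\Big\}dt .$$
The term in braces is at most $C|v_k(t)|^\alpha$ and converges to $\int\psi(zv_k(t))\alpha z^{-\alpha-1}dz$. So $\mathbb ES_n\to\int\psi\,d\nu$.

The terms with indices $r$ and $r'$ can both be non-zero only if $Z\min\{|v_k(T-rl)|,|v_k(T-r'l)|\}>2\delta z_n$. The variance formula for Poisson sums therefore yields
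$$\operatorname{Var}S_n\le\frac{C}{m^2z_n^\alpha}\sum_k\sum_{r,r'=1}^n\int|v_k(t-rl)|^{\alpha/2}|v_k(t-r'l)|^{\alpha/2}\,dt\le\frac{Cn}{m^2z_n^\alpha}=\frac Cm .$$

*Step 3: ranks and the radial threshold.* Apply Step 2 to a countable convergence-determining family of functions $\psi$. Every subsequence then has a further subsequence along which, almost surely, $\int\psi\,d\nu_n\to\int\psi\,d\nu$ for all bounded continuous $\psi$ vanishing near the origin. It suffices to prove (A.1) along such a subsequence.

We have $(m/n)^{1/2}\hat X_{ri}=q_{ni}(Y_{ri}/z_n)$, where
$$q_{ni}(x)=\Big\{-\frac nm\log\frac{n-m\,\nu_n(\{y:y_i>x\})}{n+1}\Big\}^{-1/2}\ \longrightarrow\ q_i(x)=(x^\alpha/\tau_i)^{1/2},\qquad x>0.$$
The $q_{ni}$ are non-negative and non-decreasing, so the convergence is locally uniform on $[0,\infty)$. Write $q_n$ and $q$ for the coordinatewise maps. For $\psi$ as above, the functions $\psi\circ q_n$ are uniformly bounded, converge locally uniformly, and eventually vanish on a fixed neighbourhood of the origin. Hence $\nu_n\circ q_n^{-1}\to\nu^*=\nu\circ q^{-1}$ in the same sense, where
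$$\nu^*=\sum_k\iint\delta_{s\,q(v_k(t))}\,2s^{-3}\,ds\,dt.$$

Let $R(y)^2=\sum_i\tilde w_i^2y_i^2$. Then $\nu^*(R>s)=\|\tilde w\|_2^2/s^2$, and so $(m/n)^{1/2}R^{(m)}\to\|\tilde w\|_2$. The function $G(y)=\max_iw_i^2y_i^2/R(y)^2$ is bounded and continuous on $\{R>0\}$. Enclosing the random threshold between two fixed ones gives
$$\hat\sigma^2(w)\to\|\tilde w\|_2^2\int_{\{R>\|\tilde w\|_2\}}G\,d\nu^*=\sum_k\int (GR^2)\big(q(v_k(t))\big)\,dt,$$
which is (A.1). ∎

**Proof of Proposition 1.** Apply Proposition 4 with $\Psi(u)=\Phi(u1_{[0,l)})$. Then $v_{ik}(t)=\Phi(u_{ik}1_{[-t,l-t)})$, and $\tau_i>0$ because $h_i\ne0$. This defines $\sigma_l^2(w)$.

For $t=ls$ with $0<s<1$, we have $v_{ik}(t)\le a_{ik}$, and $v_{ik}(t)\to a_{ik}$ as $l\to\infty$ by subadditivity and (2.4). Again by (2.4), the integral of $v_{ik}^\alpha$ outside $[0,l]$ is bounded in $l$. Hence $\tau_i/l\to\sum_ka_{ik}^\alpha$, and dominated convergence in (A.1) gives (3.1). ∎

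## B Proofs for Sections 2 and 4

**Proof of Lemma 1.** If $j\notin\mathrm{an}(i)$, then $b_{ij}=0$. Otherwise $a_{ik}a_{jj}\ge a_{ij}a_{jk}$ for every $k\in V$, with strict inequality for $k=i$. Raise to the power $\alpha$ and sum over $k$. ∎

**Proof of Proposition 2.** Call $j\notin I$ *eligible* if $\Delta_I(i,j)=0$ for all $i\notin I\cup\{j\}$. Let $\gamma>0$ be a lower bound for all non-zero $|\Delta_I(i,j)|$, and choose $\eta>0$ with $(2+\varepsilon)\eta<\gamma$. By Proposition 1, for large $l$ all the estimates $\hat\Delta_I(i,j)$ are within $\eta$ of $\Delta_I(i,j)$ with probability tending to one.

On this event, suppose that an eligible node exists at some step. Then $|\hat\delta_*|\le\eta$. Each selected node has $\hat\delta_j\ge-(1+\varepsilon)\eta$, so all its $\Delta_I(i,j)$ exceed $-\gamma$. Thus only eligible nodes are selected.

(i) Let $I$ be ancestral. If $\mathrm{an}(j)\subseteq I$, then $S=I\cup\{j\}$ is ancestral. In that case $\mu_k=0$ for $k\notin S$, and $\mu_k=b_{kk}\ge b_{ik}$ for $k\in S$ by Lemma 1. So $j$ is eligible by (4.1).

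If instead $j$ has an ancestor $i\notin I$, then $\mu_i=b_{ji}\in(0,b_{ii})$, and $j$ is not eligible. The eligible nodes are therefore those whose ancestors all lie in $I$. Such a node exists, and induction over the steps proves (i).

(ii) Here $b_{11}=1$ and $b_{21},b_{31}\in(0,1)$. By (4.1), only node 1 is eligible for $I=\emptyset$. For $I=\{1\}$ and $b_{32}>b_{22}$, the same formula gives $\Delta_I(2,3)=0>\Delta_I(3,2)$, so only node 3 is eligible.

Finally, a violation of (2.6) means that $a_{31}/a_{32}<a_{21}/a_{22}$. Rescaling $h_3$ changes only $a_{33}$, and for small $a_{33}$,
$$1/b_{32}=1+(a_{31}/a_{32})^\alpha+(a_{33}/a_{32})^\alpha<1+(a_{21}/a_{22})^\alpha=1/b_{22}.\qquad∎$$

**Proof of Theorem 1.** (i) We have $a_{ik}=g_{ik}(\mathbb R)\int h_k$, and $g_{ik}(\mathbb R)$ is the sum over paths of the products of the kernel masses. This is the path formula for (1.1). Inequality (2.6) follows from (2.3), so Proposition 2(i) applies.

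(ii) Suppose that the algorithm fails on no chain of three nodes. By Proposition 2(ii), (2.6) holds on all such chains. Taking $h_1=u$, $h_2=v$, $c_{21}=\delta_0$ and $c_{32}=g$ gives
$$\Phi(g*u)\,\Phi(v)\ge\Phi(g*v)\,\Phi(u).$$
Exchanging $u$ and $v$ gives equality. So $\chi(g)=\Phi(g*u)/\Phi(u)>0$ does not depend on $u\in\mathcal U\setminus\{0\}$.

Let $g$ be a probability measure on $[0,s]$ with $s>0$, and put $\varphi(L)=\Phi(1_{[0,L)})$. For $L>s$ we have $1_{[s,L)}\le g*1_{[0,L)}\le1_{[0,L+s)}$, and hence
$$\varphi(L-s)\le\chi(g)\varphi(L)\le\varphi(L+s).$$
If $\chi(g)\neq1$, one of these inequalities forces $\varphi$ to grow exponentially. But subadditivity and shift invariance give $\varphi(L)\le\lceil L\rceil\varphi(1)$. Hence $\chi(g)=1$.

Now let $u,v\in\mathcal U\setminus\{0\}$ have compact supports, which we may shift into $[0,\infty)$. Using each in turn as the density of a kernel gives
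$$\Phi(u)\int v=\Phi(u*v)=\Phi(v)\int u .$$
So $\Phi$ is a multiple of the volume on compactly supported functions. Subadditivity and (2.4) extend this to $\mathcal U$. ∎

**Proof of Theorem 2.** Assume (c) and write $h_i=s_ih$. By (2.3),
$$a_{ik}a_{jj}\ge s_ks_j\|g_{ij}*g_{jk}*h\|\,\|h\|\ge s_ks_j\|g_{ij}*h\|\,\|g_{jk}*h\|=a_{ij}a_{jk}.$$
This gives (a), which implies (b) by Proposition 2(i).

If (c) does not hold, then by truncation and shifting it is violated by two compactly supported kernels $f$ and $g$. The chain with $c_{21}=f$ and $c_{32}=g$ violates (2.6). Proposition 2(ii) then gives a model with shape $h$ for which the algorithm fails. ∎

**Proof of Theorem 3.** ($\Leftarrow$) First let $f$ have a non-zero, continuous, compactly supported density. Then $F=f*h$ is continuously differentiable with $F'=f*h'$. It attains its maximum at some $t_0$, where $F'(t_0)=0$. Put $y=t_0-s$ in (4.3) and integrate against $f(ds)$. This gives
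$$F(t_0+x)\ge h(x)F(t_0)-\kappa^{-1}h'(x)F'(t_0)=\|F\|\,h(x)$$
for almost all $x$, and hence for all $x$ by continuity. Convolving with $g$ and taking suprema yields (4.2).

For general $f$, truncate and mollify. Since $h$ is uniformly continuous, the approximations to $f*h$ and $f*g*h$ converge uniformly, and (4.2) passes to the limit. This direction does not use the uniqueness of the peak.

($\Rightarrow$) Suppose first that $\kappa\in(0,\infty]$. Let $\phi,\psi\in\mathcal U$ be continuous, with $\phi$ differentiable at $0$. We claim that, as $\eta\downarrow0$,
$$\|h+\eta\phi+\eta^2\psi\|=1+\eta\phi(0)+\eta^2\Big\{\psi(0)+\frac{\phi'(0)^2}{2\kappa}\Big\}+o(\eta^2).\tag{B.1}$$
Let $t_\eta$ be a maximiser. Comparison with $t=0$ gives
$$1-h(t_\eta)\le\eta\{\phi(t_\eta)-\phi(0)\}+\eta^2\|\psi\|.$$
So $h(t_\eta)\to1$, which implies $t_\eta\to0$. Since $\kappa>0$, the same inequality gives $t_\eta^2\le C(\eta|t_\eta|+\eta^2)$, and thus $t_\eta=O(\eta)$. At $t=\eta s$, uniformly for bounded $s$, the function equals
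$$1+\eta\phi(0)+\eta^2\big[\psi(0)+\phi'(0)s-\{1-h(\eta s)\}/\eta^2+o(1)\big].$$
If $\kappa<\infty$, then $\{1-h(\eta s)\}/\eta^2\to\kappa s^2/2$ uniformly for bounded $s$. If $\kappa=\infty$, this term is eventually at least $Ks^2$, for any given $K$. Maximising over $s$ proves (B.1) in both cases.

Let $h$ be differentiable at $x$ and $y$. Take $f=\delta_0+\eta\delta_{-x}$ and $g=\delta_0+\eta\delta_{-y}$, so that
$$f*g*h=h+\eta\{h(x+\cdot)+h(y+\cdot)\}+\eta^2h(x+y+\cdot).$$
Three applications of (B.1) give
$$\|f*g*h\|-\|f*h\|\,\|g*h\|=\eta^2\big\{h(x+y)-h(x)h(y)+\kappa^{-1}h'(x)h'(y)\big\}+o(\eta^2).$$
Admissibility therefore implies (4.3).

It remains to exclude $\kappa=0$. By absolute continuity there are points with $h'(x)>0>h'(y)$. Put
$$\phi=\frac{h(x+\cdot)}{h'(x)},\qquad\psi=\frac{h(y+\cdot)}{|h'(y)|},\qquad c=\frac1{|h'(x)h'(y)|},$$
so that $\phi'(0)=1$ and $\psi'(0)=-1$. Take $f=\delta_0+\eta\delta_{-x}/h'(x)$ and $g=\delta_0+\eta\delta_{-y}/|h'(y)|$. Then
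$$f*h=h+\eta\phi,\qquad g*h=h+\eta\psi,\qquad f*g*h\le h+\eta\phi+\eta\psi+c\eta^2.$$
A maximiser $t_\eta$ of $f*g*h$ again tends to zero. If $t_\eta\ge0$ and $\eta$ is small, then $\psi(t_\eta)\le\psi(0)$, and so
$$\|f*g*h\|\le\|f*h\|+\eta\psi(0)+c\eta^2.$$
Since $\kappa=0$, evaluating $g*h$ at $-2c\eta$ gives $\|g*h\|\ge1+\eta\psi(0)+2c\eta^2+o(\eta^2)$. Both $\|f*h\|$ and $\|g*h\|$ are at least one, so for small $\eta$,
$$\|f*g*h\|<\|f*h\|+\|g*h\|-1\le\|f*h\|\,\|g*h\|.$$
If $t_\eta<0$, use $\phi(t_\eta)\le\phi(0)$ and evaluate $f*h$ at $2c\eta$ to reach the same conclusion. Hence $h$ is not admissible. ∎

**Proof of Corollary 1.** Admissibility is unaffected by shifting $h$, rescaling time, or multiplying $h$ by a positive constant. It is preserved under uniform limits. We also note that
$$\|h\|=1\ \text{ and }\ h(x+y)\ge h(x)h(y)\ \text{ for all }x,y\quad\Longrightarrow\quad h\text{ is admissible}.\tag{B.2}$$
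Indeed, integration gives $(f*g*h)(s+t)\ge(f*h)(s)\,(g*h)(t)$.

(i) Convolutions of $h$ with narrow Gaussian densities are smooth, are PF$_3$, and converge uniformly to $h$. We may thus assume that $h$ is smooth with $h(0)=\|h\|=1$. Put $\kappa=-h''(0)\ge0$.

Reversing three columns changes the sign of a determinant. So $\det[h(s_p+t_q)]\le0$ for increasing triples $(s_p)$ and $(t_q)$, and also for their cyclic permutations. For $x,y\ne0$ and small $\eta>0$, we may therefore take the triples $(0,\eta,x)$ and $(0,\eta,y)$. Subtract the first row from the second and the first column from the second, divide by $\eta^2$, and let $\eta\to0$. This gives
$$0\ge\det\begin{pmatrix}1&0&h(y)\\0&-\kappa&h'(y)\\h(x)&h'(x)&h(x+y)\end{pmatrix}=-\kappa\{h(x+y)-h(x)h(y)\}-h'(x)h'(y).$$
Since $h'$ takes both signs, $\kappa$ cannot be zero. So (4.3) holds, and the first half of the proof of Theorem 3 applies.

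(ii) A convolution of two or more exponential densities is continuous and PF$_3$. A mixture, including a single exponential, is proportional to $1\{t\ge0\}\,\mathbb Ee^{-\Lambda t}$ for some positive random variable $\Lambda$. For $x,y\ge0$, the variables $e^{-\Lambda x}$ and $e^{-\Lambda y}$ have non-negative covariance, so (B.2) applies.

(iii) The case $\theta=1$ is covered by (ii). For $\beta=\theta-1>0$, normalise to $h(t)=(1+t)_+^\beta e^{-\beta t}$, for which $\kappa=\beta$. If $x<-1$ or $y<-1$, the right side of (4.3) vanishes. For $x,y>-1$, division by $h(x)h(y)$ turns (4.3) into
$$(1-z)_+^\beta\ge1-\beta z,\qquad z=\frac{xy}{(1+x)(1+y)}.\tag{B.3}$$
This holds by convexity if $\beta\ge1$. If $\beta<1$, it is violated whenever $xy<0$, by strict concavity.

(iv) For $p\le1$, use (B.2). For $p=2$, (4.3) reduces to $e^{-2xy}\ge1-2xy$. For $1<p<2$, we have $\kappa=\infty$ and $h(x+y)<h(x)h(y)$ for all $x,y>0$. For $p>2$, we have $\kappa=0$.

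(v) Here $\kappa=\infty$, and $h(x+y)=0<h(x)h(y)$ when $x$ and $y$ lie just below the right end of the support. ∎

**Proof of Corollary 2.** For these shapes, normalised as above, $h'$ is bounded and continuous. By (B.3) and its Gaussian counterpart, (4.3) holds everywhere and is strict when $xy\ne0$ and $h(x)h(y)>0$.

Let $f$ and $g$ be atomless kernels, and let $s_0$ and $t_0$ maximise $f*h$ and $g*h$. Integrate (4.3), with $x=s_0-s$ and $y=t_0-t$, against $f(ds)g(dt)$. The derivative term vanishes, and the inequality is strict on a set of positive measure. Hence (4.2) is strict.

The measures $g_{ij}$ and $g_{jk}$ in (2.3) are atomless, so (2.6) is always strict. An RMLM with coefficient matrix $A$ has the same ancestral relations as $\mathcal D$. If it had no edge $k\to i$ for some $k\in\mathrm{an}(i)$, its heaviest path from $k$ to $i$ would pass through some other node $j$. This would give equality in (2.6), a contradiction. ∎

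**Proof of Proposition 3.** Condition (2.6) is unchanged when a hydrograph is multiplied by a constant, so we may assume $a_{jj}=1$ for all $j$.

($\Leftarrow$) By (2.3), the admissibility of $h_k$, and $h_k\ge h_j$,
$$a_{ik}\ge\|g_{ij}*g_{jk}*h_k\|\ge\|g_{ij}*h_k\|\,\|g_{jk}*h_k\|\ge a_{ij}a_{jk}.$$

($\Rightarrow$) Choose a path from $k$ to $j$ and a child $i$ of $j$. Put the kernel $\delta_0$ on the edges of this path, a kernel $g$ on $j\to i$, and $\zeta\delta_0$ on all other edges. Letting $\zeta\to0$ in (2.6) gives $\|g*h_k\|\ge\|g*h_j\|$.

Let $g$ be a shift of $\delta_0+\eta\delta_{-x}$. For $h\in\{h_j,h_k\}$, the maximisers of $h+\eta h(x+\cdot)$ tend to zero as $\eta\to0$. So $\|g*h\|=1+\eta h(x)+o(\eta)$, and $h_k(x)\ge h_j(x)$ follows. ∎

**Proof of Theorem 4.** We use a separate time scale for each pair of an edge and an origin of shocks. This allows an edge to attenuate waves of different origins by unrelated factors.

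Let $P$ be the set of pairs $(e,k)$ with $e=(j\to i)\in E$ and $k\in\mathrm{An}(j)$. Put $\gamma_{e,k}=\lambda a_{ik}/a_{jk}$, with $\lambda$ so large that all these numbers are at least one. Let $M\ge2$ be an integer that exceeds them all. On $\{0,\dots,M-1\}$, let $\pi$ be counting measure, and let $\omega_{e,k}$ put mass one at $0$ and mass $(\gamma_{e,k}-1)/(M-1)$ at each other point. The largest atoms of $\pi$, $\omega_{e,k}$ and $\pi*\omega_{e,k}$ are $1$, $1$ and $\gamma_{e,k}$, respectively.

Define the following product measures on $\mathbb Z^P\times\mathbb Z^E$, with factor $\delta_0$ in every coordinate that is not mentioned.

- The measure $\tilde h_k$ has factor $\pi$ in each coordinate $(e,k)\in P$ with second entry $k$.
- The measure $\lambda\tilde c_e$ has factor $\omega_{e,k}$ in each coordinate $(e,k)\in P$ with first entry $e$, and factor $\delta_1$ in the coordinate $e\in E$.

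Convolve $\tilde h_k$ with the $\tilde c_e$ along a path from $k$ to $i$. The result is a multiple of a product measure, whose largest atom is the product of the largest atoms of its factors. The factor $\pi*\omega_{e,k}$ occurs exactly once for each edge $e$ on the path. The largest atom is therefore
$$\prod_{e\text{ on the path}}\gamma_{e,k}/\lambda=a_{ik}/a_{kk}.$$
Different paths give disjoint supports, because the coordinates in $E$ record the edges used. So the sum over all paths also has largest atom $a_{ik}/a_{kk}$.

All these measures live on points with coordinates in $\{0,\dots,2M-1\}$. Reading the coordinates as digits in base $2M$ defines an additive map $\iota$ into $\mathbb Z$ that is injective on such points. Let the kernel of $e$ be the image of $\tilde c_e$ under $\iota$. Let $h_k$ be the image of $\tilde h_k$, convolved with a tent function of height $a_{kk}$ on $[0,1]$. Integer shifts of the tent do not overlap, so $\|u_{ik}\|=a_{ik}$. ∎

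**Proof of Corollary 3.** Let $\eta=1/(4K^2)$ and
$$B=\begin{pmatrix}1&0&0&0\\1-\eta^2&\eta^2&0&0\\ \frac12-\eta&\frac12&\eta&0\\ \frac12-\eta&\eta&\frac14&\frac14\end{pmatrix}.$$
The rows sum to one. By Theorem 4, some model on $1\to2\to3\to4$ has peak matrix $(b_{ik}^{1/\alpha})$, and hence standardised matrix $B$.

Put $x_i=w_i^2\in\{0\}\cup[1,K^2]$. The contribution of the first column to (3.1) is symmetric in $x_3$ and $x_4$. The other columns contribute
$$\max(\eta^2x_2,\tfrac12x_3,\eta x_4)+\max(\eta x_3,\tfrac14x_4)+\tfrac14x_4 .$$
This equals $\frac12(x_3+x_4)$ if both $x_3$ and $x_4$ are positive, $(\frac12+\eta)(x_3+x_4)$ if exactly one is, and $\eta^2x_2$ if neither is. So $\sigma^2(w)$ is symmetric in $w_3$ and $w_4$ on the stated range. Exchanging the labels 3 and 4 gives the second model. ∎
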